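# A NEARLY LINEAR PARALLEL LOWER BOUND FOR STRONGLY POLYNOMIAL MINIMUM COST FLOW IN THE ARITHMETIC MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Orlin's algorithm solves the uncapacitated minimum cost flow problem on n nodes in n polylog(n) parallel time, and he conjectured that the same is possible with capacities. We show that such a bound is optimal up to logarithmic factors among algorithms, possibly randomized, that handle the data only by the four arithmetic operations and comparisons (no floor or bit access) and keep all numbers of polynomial length.

If such an algorithm makes polynomially many comparisons at a time, it needs Ω(n/log n) rounds of comparisons, even on planar *uncapacitated* networks and however much arithmetic it does between rounds. On *capacitated* networks with m ≥ 2n arcs, multiple arcs allowed, it needs Ω(n log(m/n)/log m) rounds, which is Ω(n) for m = n². The same bounds follow for parallel time on polynomially many processors. The best previous bound, due to Mulmuley, does not restrict the length of numbers and is Ω(√n). Both bounds on rounds are attained, up to constant factors, if the time spent choosing the comparisons is not charged. We also obtain Ω(n/log n) for maximum flow in the same model.

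## 1. Introduction

Orlin [1989] reduced the minimum cost flow problem with n nodes, m arcs and m' finite capacities to O((n + m') log n) shortest path problems, each set up from the answers to its predecessors. Solving each one in parallel gives time O((n + m') log³ n). For fully capacitated networks he conjectured that randomization can bring this down to n polylog(n). We ask how far these bounds could be lowered by any strongly polynomial algorithm, whether or not it uses scaling or shortest paths.

We count the *rounds* in which an algorithm makes comparisons, and we do not charge for arithmetic. A lower bound on rounds is therefore also a lower bound on parallel time. Figure 1 lists the bounds.

**Lower Bounds**

| # | Due to | Problem | Length of numbers | Bound |
|---|---|---|---|---|
| 1 | Mulmuley [1999] | minimum cost flow, maximum flow | any | Ω(√n) time |
| 2 | Theorem 1 | uncapacitated, planar | polynomial | Ω(n/log n) rounds |
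| 3 | Theorem 2 | capacitated, multiple arcs | polynomial | Ω(n log(m/n)/log m) rounds |
| 4 | Theorem 3 | maximum flow | polynomial | Ω(n/log n) rounds |

**Upper Bounds**

| # | Due to | Problem | Bound |
|---|---|---|---|
| 1 | Orlin [1989] | minimum cost flow | O((n + m') log³ n) time |
| 2 | Theorem 4 | capacitated | O(n log(m/n)/log m) rounds |
| 3 | Theorem 5 | uncapacitated | O(n/log n) rounds |

Bit operations on the data are excluded, the number of processors or of comparisons per round is polynomial, and m ≥ 2n wherever log(m/n) appears. Theorems 4 and 5 do not charge for choosing the comparisons.

FIGURE 1. PARALLEL BOUNDS FOR NETWORK FLOW PROBLEMS

Goldschlager, Shaw and Staples [1982] proved that maximum flow is P-complete. Karczmarz and Pilarski [2026] describe nearly linear depth as a barrier for strongly polynomial maximum flow, on the evidence that no truly sublinear depth is known for circuit evaluation. Theorem 3 proves such a barrier, in terms of n, for the model above.

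The closest earlier result is that of Mulmuley [1999]. He showed that a parallel machine without bit operations needs time Ω(√n), even with $2^{c\sqrt n}$ processors for a small constant c > 0. Pellissier and Seiller [2018] extended the model, and Léchine [2023] simplified the argument. We follow Mulmuley's plan of running the algorithm on a parametric family with exponentially many breakpoints. Such families go back to Zadeh [1973] and Carstensen [1983].

The square root arises because t steps of multiplication can produce degree $2^t$. If only additions are allowed, the loss disappears, and a bound of order n/log n is implicit in Mulmuley's method. The same is true if small degree is imposed, as in the model of Koiran [1997]. The definition of a strongly polynomial algorithm, however, restricts only the length of the numbers after cancellation. Our main step is to show that short values force small degree. Its proof is in the spirit of the determinant method of Bombieri and Pila [1989]. Our upper bounds use the inference method of Kane, Lovett and Moran [2019].

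Sections 2 and 3 give the model and the notation. Section 4 relates length to degree. Section 5 treats the uncapacitated problem, and Section 6 the capacitated problems. Section 7 proves the matching upper bounds, and Section 8 lists what remains open.

## 2. On Rounds and Strongly Polynomial Algorithms

A rational number has *length at most L* if, in lowest terms, its numerator and denominator are at most $2^L$ in absolute value. An algorithm is told the graph and which capacities are finite. The numerical inputs are its *data*. For positive integers p and L, we call it a *(p, L)-algorithm* if the following conditions hold.

**M1.** It works in rounds. In a round it performs any finite sequence of additions, subtractions, multiplications and exact divisions (never by zero) on the data, earlier results and rational constants. It then learns the signs of at most p of the numbers it holds. Each sign is one *comparison*.

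**M2.** Its choice of operations and comparisons, its decision to stop, and any combinatorial answer depend only on the graph, the signs learned in earlier rounds, and coin tosses. A numerical answer is produced by a final sequence of operations.

**M3.** On the instances considered, and for all coin tosses, every number it holds has length at most L. This includes the data.

A randomized algorithm may err with probability 1/3 on each instance. We count rounds in the worst case. An error-free algorithm with t expected rounds can be stopped after 3t rounds, so it is covered as well. Charging only for rounds of comparisons follows Valiant [1975].

By a *strongly polynomial* algorithm we mean one that uses polynomially many of these operations and keeps L polynomial in the size of the input (see Grötschel, Lovász and Schrijver [1988]). Orlin's conditions SP1 and SP2, which allow only additions, subtractions and comparisons, define a subclass. Our lower bounds never use the limit on the number of operations.

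A parallel machine that runs such an algorithm for t steps on p processors uses at most t rounds. Indices, addresses and all other work that depends only on the outcomes of comparisons are free.

Rounding a number known to lie in [−B, B] takes one round of O(B) comparisons. Hence the model lets an algorithm scale and round its data to polynomially bounded integers and then treat those integers in any way. It does not allow the floor or the bits of an arbitrary long number. Some such exclusion is to be expected, since without it our bounds on time would separate P from NC.

## 3. Notations and Optimality Conditions

Let G = (N, A) be a connected directed network with costs $c_{ij}\ge 0$, capacities $u_{ij}$ and supplies b(i). A *feasible flow* satisfies $0\le x_{ij}\le u_{ij}$ and has net outflow b(i) at each node i. We assume that one exists, and we minimize cx. The problem is *uncapacitated* if every $u_{ij}$ is infinite. We allow multiple arcs only in the capacitated problem. The *threshold problem* has one further datum z, and asks whether the minimum cost is at most z.

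For node potentials y, the reduced costs are $\bar c_{ij}=c_{ij}-y(i)+y(j)$. Every feasible flow satisfies

$$cx=\bar c x+\sum_{i\in N} y(i)b(i). \tag{1}$$

A feasible flow is optimum if and only if its residual network has no negative cycle. Equivalently, some y satisfies

**C1.** $x_{ij}=0$ whenever $\bar c_{ij}>0$, and $x_{ij}=u_{ij}$ whenever $\bar c_{ij}<0$.

There is always an optimum *spanning tree solution*. This is a pair x, y satisfying C1, together with a spanning tree whose arcs have zero reduced cost, such that every other arc is empty or saturated. See Ahuja, Magnanti and Orlin [1993] for these facts.

Logarithms are to base 2. The *degree* of a rational function φ/ψ, where φ and ψ are coprime polynomials over the rationals, is the larger of their degrees. We write **D = L + 2** throughout.

## 4. Short Numbers and Small Degree

Suppose that the data are polynomials in an integer parameter θ. As long as the outcomes of the comparisons do not change, each number computed is a rational function of θ. In this section we bound its degree, and hence the number of times its sign can change.

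### 4.1. The Degree Bound

We use A. A. Markov's inequality (Borwein and Erdélyi [1995]): if a polynomial of degree at most d is bounded in absolute value by μ on a real interval of length ℓ, then its derivative is bounded there by $2d^2\mu/\ell$.

**Lemma 1.** *Let f be a rational function of degree d. Suppose that at $8d^3+1$ consecutive integers f is defined and its values have length at most L. Then d ≤ D.*

**Proof.** We may assume that d ≥ 2 and, after an integer shift, that the integers are $0,\dots,8d^3$. Write f = φ/ψ with φ and ψ coprime. The 2d polynomials

$$\theta^j\varphi(\theta),\quad \theta^j\psi(\theta)\qquad(0\le j<d)$$

have degree less than 2d, and they are linearly independent. Indeed, suppose that Pφ + Qψ = 0, where P and Q have degree less than d. If φ has degree d, then φ divides Q, so Q = 0 and P = 0. The case in which ψ has degree d is symmetric.

For $\alpha=(\alpha_1,\dots,\alpha_{2d})$, let E(α) be the determinant whose i-th row lists the values of these polynomials at $\alpha_i$. Its matrix is a Vandermonde matrix times the nonsingular matrix of coefficients. Hence, for a constant κ ≠ 0,

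$$E(\alpha)=\kappa\prod_{i<j}(\alpha_j-\alpha_i). \tag{2}$$

We estimate E at closely spaced points and then at widely spaced points.

Let μ be the maximum of max(|φ|, |ψ|) on the real interval $[0,8d^3]$. By Markov's inequality, |φ'| and |ψ'| are at most μ/(4d) there. Choose consecutive integers $\alpha_1,\dots,\alpha_{2d}$ in the interval, all within distance 2d of a point at which μ is attained. At each of them max(|φ|, |ψ|) ≥ μ/2.

Let $f(\alpha_i)=a_i/b_i$ in lowest terms. Then $(\varphi(\alpha_i),\psi(\alpha_i))=\lambda_i(a_i,b_i)$ with $|\lambda_i|\ge\mu 2^{-L-1}$. Dividing row i by $\lambda_i$, for every i, leaves an integer matrix, which is nonsingular by (2). Therefore

$$|E(\alpha)|\ge \mu^{2d}\,2^{-2d(L+1)}. \tag{3}$$

Next let $h=4d^2$ and $\beta_i=(i-1)h$ for $i=1,\dots,2d$. These points lie in $[0,2dh]=[0,8d^3]$. Expanding the determinant gives

$$|E(\beta)|\le (2d)!\,\mu^{2d}(2dh)^{d(d-1)}.$$

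By (2), $E(\beta)=h^{d(2d-1)}E(\alpha)$. Since $h=(2d)^2$, it follows that

$$|E(\alpha)|\le \mu^{2d}(2d)^{2d+d(d-1)}h^{-d^2}=\mu^{2d}(2d)^{-d(d-1)}. \tag{4}$$

Together, (3) and (4) give (d − 1) log(2d) ≤ 2(L + 1). As log(2d) ≥ 2, we obtain d ≤ L + 2. ■

### 4.2. Counting Intervals

A *family* is a set of instances I(θ) on one graph, indexed by an interval of integers, whose data are polynomials in θ of degree at most 2.

**Lemma 2.** *Suppose that a deterministic (p, L)-algorithm uses at most t rounds on a family. Then the range of θ can be partitioned into at most $64D^3(5pD)^t$ intervals, on each of which the outcomes of all comparisons are constant.*

**Proof.** Call an interval *small* if it contains at most $64D^3$ integers. Call it *r-uniform* if two conditions hold on it. First, the outcomes of the first r rounds are constant. Second, each number held after those rounds is given by a rational function of θ of degree at most D that is defined at every integer of the interval.

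We show by induction on r that the range can be partitioned into at most $(5pD)^r$ intervals, each small or r-uniform. The whole range is 0-uniform.

For the inductive step, leave the small intervals as they are, and let J be an r-uniform interval that is not small. By M2, round r + 1 performs the same operations for every θ in J. Consider them in order. If the operands have degree at most D, the result has some degree d ≤ 2D. It is defined throughout J, because the algorithm never divides by zero. Its values have length at most L, and J contains more than $64D^3\ge 8d^3$ integers. By Lemma 1, d ≤ D. Thus every number computed in the round has degree at most D, however many operations there are.

Among the at most p functions whose signs are tested, those not identically zero have at most 2pD real zeros and poles in all. These points and the gaps that they leave divide J into at most 4pD + 1 ≤ 5pD intervals. Each is (r + 1)-uniform, which completes the induction.

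Finally, take r = t and split each small interval into single points. ■

**Lemma 3.** *Consider a family I(θ), 0 ≤ θ < 2W, and a yes-or-no question whose answer alternates with the parity of θ. Every (p, L)-algorithm for this question uses at least*

$$\frac{\log W}{\log(5pD)}-3$$

*rounds.*

**Proof.** Suppose that the algorithm uses at most t rounds. By averaging, we may fix the coin tosses so that it errs on at most 2W/3 values of θ. Let q be the number of intervals given by Lemma 2. On an interval with ℓ points the answer is constant, so it is wrong at least (ℓ − 1)/2 times. Hence (2W − q)/2 ≤ 2W/3, that is, q ≥ 2W/3. Consequently $W\le 96D^3(5pD)^t\le(5pD)^{t+3}$. ■

### 4.3. An Example with Long Numbers

Condition M3 cannot be dropped from a lower bound on rounds. Without it, repeated squaring reveals every bit of an integer $0\le\theta<2^H$ in one round, using $O(H^2)$ operations.

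For 0 ≤ j < H, bit j of θ is zero exactly when the angle $\pi(\theta+\tfrac12)/2^j$ has positive sine. This angle is at distance at least $\pi2^{-H}$ from every multiple of π. Compute an approximation ω to it, replacing π by a rational number within $2^{-2H-1}$. Let $M=2^{2H+3}$, and compute $(1+\omega\sqrt{-1}/M)^M$ by 2H + 3 complex squarings.

The result has argument M arctan(ω/M). Since $\omega<2^{H+2}$, this differs from the true angle by at most $2^{-H-1}+\omega^3/(3M^2)<2^{-H}$. The sign of the imaginary part therefore gives bit j. The numbers involved have exponential length.

## 5. The Lower Bound

### 5.1. A Pathological Network

We use a version of the network of Zadeh [1973] in which each level sends flow back and forth K times through the level inside it. The costs are chosen so that the optimum cost interpolates a parabola.

Fix an integer K ≥ 2. The network $H_0$ is a single arc from its source to its sink, with capacity 1 and cost 0. Suppose that $H_k$ has source s and sink t, and put $W=K^k$. We obtain $H_{k+1}$ by adding a new source s', a new sink t', and the K pairs of arcs in Figure 2.

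| Pair q, 0 ≤ q < K | Arcs | Capacity of each | Cost of each |
|---|---|---|---|
| q even | (s', s) and (t, t') | W | qW |
| q odd | (s', t) and (s, t') | W | qW + W − 1 |

FIGURE 2. THE ARCS ADDED AT ONE LEVEL

The network $H_k$ has 2k + 2 nodes and 2Kk + 1 arcs.

**Lemma 4.** *For each integer j with $0\le j<K^k$, there are potentials y on $H_k$, with y(s) = j and y(t) = −j, that have the following property. For every real v in [j, j + 1], some feasible flow of value v from s to t satisfies C1 with y.*

**Proof.** We use induction on k. For k = 0, take y = 0.

For $H_{k+1}$, write the given integer as j' = rW + i, with 0 ≤ r < K and 0 ≤ i < W. Write the flow value as rW + w, with w in [i, i + 1]. Saturate the pairs q < r, put w units on both arcs of pair r, and leave the later pairs empty.

The inner network $H_k$ must then carry w units from s to t if r is even, and W − w units if r is odd. This value lies in [j, j + 1], where j = i for even r and j = W − 1 − i for odd r. On $H_k$, use the flow and potentials that the induction hypothesis gives for j. Set y(s') = j' and y(t') = −j'.

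Both arcs of an even pair q have reduced cost qW − j' + j. Both arcs of an odd pair q have reduced cost qW + W − 1 − j' − j. Substituting for j' and j, we find that the reduced cost of pair q is

$$(q-r)W\quad\text{if } q\equiv r \pmod 2,\qquad\quad (q-r)W+(W-1-2i)\quad\text{otherwise.}$$

Since |W − 1 − 2i| < W, it has the sign of q − r in both cases. Hence C1 holds on the new arcs as well. ■

For an integer θ with $0\le\theta<2K^k$, let I(θ) be the following threshold problem. Double all costs and capacities of $H_k$, give the source supply θ and the sink demand θ, and set z = θ(θ − 2). These instances form a family, with integer data of O(k log K) bits.

**Lemma 5.** *The minimum cost in I(θ) is z if θ is even, and z + 1 if θ is odd.*

**Proof.** Let F(v) be the minimum cost of a flow of value v in $H_k$. Clearly F(0) = 0. For v in [j, j + 1], the flows of Lemma 4 are optimum, and by C1 the term $\bar cx$ in (1) is the same for all of them. So F has slope 2j on this interval. It follows that F(j) = j(j − 1) and F(j + ½) = j².

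The minimum cost in I(θ) is 4F(θ/2). This equals θ(θ − 2) for even θ, and (θ − 1)² = θ(θ − 2) + 1 for odd θ. ■

An algorithm that finds an optimum flow x for these instances also solves the threshold problem in one more round, by testing cx − z. The additional numbers have denominators at most $2^{mL}$ and absolute values at most $(m+1)2^{2L}$, so their length is at most 4mL. Our asymptotic bounds therefore apply to finding an optimum flow as well.

### 5.2. The Uncapacitated Problem

Take K = 2. Then $H_k$ has no multiple arcs, and every node has degree at most 4. It is also planar. If $H_k$ is drawn with s and t on the outer face, the paths s–s'–t and s–t'–t can be drawn on its two sides, which leaves s' and t' on the outer face.

Now apply the transformation in Section 7 of Orlin [1989]. Replace each arc (i, j) by a new node a with demand $u_{ij}$, an uncapacitated arc (i, a) of cost $c_{ij}$, and an uncapacitated arc (j, a) of cost 0. Add $u_{ij}$ to the supply of j. A flow $x_{ij}$ corresponds to the flows $x_{ij}$ and $u_{ij}-x_{ij}$ on the two new arcs, so the minimum cost is unchanged. The new graph is a subdivision of the old one and has 6k + 3 nodes. Lemmas 3 and 5, with $W=2^k$, give the following result.

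**Theorem 1.** *For every k ≥ 1 there is a planar bipartite uncapacitated network, with n = 6k + 3 nodes and maximum degree at most 4, on which every (p, L)-algorithm for the threshold problem needs at least*

$$\frac{k}{\log(5p(L+2))}-3$$

*rounds, even for integer data of O(n) bits. In particular, a strongly polynomial algorithm in the sense of Section 2, with $p=n^{O(1)}$, needs Ω(n/log n) rounds to solve the threshold problem or to find an optimum flow.* ■

Thus Orlin's parallel time O(n log³ n), for uncapacitated networks and for networks with m = O(n), is within a factor O(log⁴ n) of the best possible in this model.

The theorem also recovers the bound Ω(√n) when length is unrestricted. A machine that runs for t steps, with constants of polynomial length, has $L\le 2^t n^{O(1)}$. Hence t(t + log p + log n) = Ω(n).

**Corollary 1.** *Suppose that a strongly polynomial algorithm for the uncapacitated problem runs in stages. Each stage solves one batch of polynomially many shortest path problems, of polynomial size and without negative cycles, and makes O(log n) other rounds of polynomially many comparisons. Then the algorithm needs Ω(n/log² n) stages.*

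**Proof.** Shortest paths can be found by O(log n) min-plus squarings of the matrix of arc lengths. Each squaring takes one round, in which all pairs of candidates for each entry are compared. The numbers formed are sums of polynomially many arc lengths, so they have polynomial length. Each stage therefore takes O(log n) rounds, and Theorem 1 applies. ■

Orlin's algorithm reaches its optimum potentials, and hence the minimum cost, in O(n log n) such stages.

## 6. Capacitated Problems

### 6.1. Minimum Cost Flow

Given n ≥ 4 and m ≥ 2n, take k = ⌊n/2⌋ − 1 and K = ⌊m/n⌋. Then $H_k$ has at most n nodes and at most m arcs. Lemmas 3 and 5, with $W=K^k$, yield the next theorem.

**Theorem 2.** *On capacitated networks with at most n ≥ 4 nodes and m ≥ 2n arcs, multiple arcs allowed, every (p, L)-algorithm for the threshold problem needs at least*

$$\frac{(\lfloor n/2\rfloor-1)\log\lfloor m/n\rfloor}{\log(5p(L+2))}-3$$

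*rounds, even for integer data of O(n log(m/n)) bits. In particular, as n grows, a strongly polynomial algorithm in the sense of Section 2, with $p=m^{O(1)}$, needs Ω(n log(m/n)/log m) rounds. This is Ω(n) when m = n².* ■

### 6.2. Maximum Flow

Without costs we use a dense network, as Carstensen [1983] and Mulmuley [1999] did. Ours is arranged so that the minimum cut spells out the binary digits of θ.

Let $0\le\theta<2^k$, $\bar\theta=2^k-1-\theta$ and $B=2^{k+1}$. The nodes are s, t, and $v_j,w_j$ for 0 ≤ j < k. For each j the arcs are:

- $(s,v_j)$ with capacity $B^j(2\theta+1)$, and $(s,w_j)$ with capacity $B^j(2\bar\theta+1)$;
- $(v_j,t)$ and $(w_j,t)$, each with capacity $B^j(2^{k+1}-2^{j+1})$;
- $(w_i,v_j)$ and $(v_i,w_j)$ for every i > j, each with capacity $B^j2^{i+1}$.

**Lemma 6.** *Let S be the source side of a minimum cut. Then $v_j\in S$ if and only if bit j of θ is 1, and $w_j\in S$ if and only if that bit is 0.*

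**Proof.** We use downward induction on j. Keep all nodes other than $v_j$ where S puts them. Moving $v_j$ from the sink side to the source side changes the capacity of the cut by $-B^j\Gamma+\delta$. Here

$$\Gamma=2\theta+1+\sum_{i>j,\ w_i\in S}2^{i+1}-(2^{k+1}-2^{j+1}),$$

and δ is the capacity of the arcs from $v_j$ to nodes $w_h\notin S$ with h < j. Thus $0\le\delta\le 2^{j+1}\sum_{h<j}B^h<B^j$.

By the induction hypothesis, $\Gamma=2(\theta\bmod 2^{j+1})+1-2^{j+1}$. This is an odd integer, and it is positive exactly when bit j of θ is 1. The move therefore lowers the capacity strictly if the bit is 1, and raises it strictly otherwise. The same argument applies to $w_j$ and $\bar\theta$, whose bits are the complements of those of θ. ■

**Theorem 3.** *On networks with n = 2k + 2 nodes and integer capacities of O(n²) bits, every (p, L)-algorithm that finds a minimum cut needs at least (k − 1)/log(5p(L + 2)) − 3 rounds. A strongly polynomial algorithm in the sense of Section 2, with $p=n^{O(1)}$, needs Ω(n/log n) rounds to find a minimum cut or a maximum flow.*

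**Proof.** By Lemma 6, $v_0\in S$ exactly when θ is odd. Apply Lemma 3 with $W=2^{k-1}$. Given a maximum flow, one further round of 2m comparisons, on numbers of length at most 2L + 1, identifies the residual network and hence a minimum cut. ■

## 7. Matching Upper Bounds

We now show that the bounds of Theorems 1 and 2 have the right order as bounds on rounds. The procedures below are deterministic and apply only additions, subtractions and comparisons to the data. Their numbers have polynomial length. However, they choose their comparisons by exhaustive search, so they are not polynomial time algorithms.

### 7.1. Learning Many Signs

Lemma 7 and its proof are due to Kane, Lovett and Moran [2019]. Lemma 8 is their sampling argument, run with larger samples.

Let $\xi\in\mathbb R^d$ be unknown, and let X be a list of vectors in $\{0,\pm1\}^d$. To *test* X is to learn the signs of hξ and (h ± h')ξ for all h and h' in X. This takes at most |X|² comparisons. A vector h is *settled* by X if hξ' has the same sign for all ξ' that give the same test results as ξ. Enlarging X can only settle more vectors.

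**Lemma 7.** *Every list of 10d² vectors in $\{0,\pm1\}^d$ has a member that is settled by the other members.*

**Proof.** If more than d members have hξ = 0, then one of these is a linear combination of the rest of them, and so is settled.

Otherwise, let q = 8d². After negating some members, we can find q + 1 of them with $0<h_0\xi\le h_1\xi\le\dots\le h_q\xi$. Put $e_i=h_i-h_{i-1}$. The $2^q$ subset sums of $e_1,\dots,e_q$ take at most $(4q+1)^d<2^q$ values, so two of them coincide. This gives a relation $e_r+\sum_{i<r}\gamma_ie_i=0$ with each $\gamma_i\in\{0,\pm1\}$. Therefore

$$h_r=h_0+\sum_{i<r}(1-\gamma_i)e_i.$$

Testing $h_0,\dots,h_{r-1}$ shows that $h_0\xi>0$ and that $e_i\xi\ge0$ for i < r. These results force $h_r\xi>0$. ■

**Lemma 8.** *Let $\mathcal H\subseteq\{0,\pm1\}^d$ be nonempty, and let g ≥ 2 be an integer. The signs of hξ for all $h\in\mathcal H$ can be determined in at most $1+\log|\mathcal H|/\log g$ rounds of $1600d^6g^2$ comparisons.*

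**Proof.** Let $\mathcal H'$ be the set of vectors whose signs are still unknown. It suffices to shrink $\mathcal H'$ by a factor g in one round.

Fix ξ, put σ = 20d²g, and draw σ + 1 vectors independently and uniformly from $\mathcal H'$. By Lemma 7, fewer than 10d² of them fail to be settled by the rest. By symmetry, the last fails to be settled by the first σ with probability less than 1/(2g). So a sample of size σ leaves an expected fraction less than 1/(2g) of $\mathcal H'$ unsettled. With probability at least 1/2 it leaves a fraction at most 1/g, and we then call it *good* for ξ.

Whether a sample is good depends only on the signs at ξ of the $5^d$ linear forms with coefficients in {0, ±1, ±2}. Any F linear forms on $\mathbb R^d$ have at most $(2F+1)^d$ sign patterns. This follows by induction, since one more form adds at most twice the number of patterns on its zero set. There are thus fewer than $2^{4d^2}$ patterns to consider.

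Draw 4d² independent samples. By the union bound, with positive probability every pattern has a good sample among them. Fix such a collection and test all its samples in one round. This takes at most $4d^2\sigma^2=1600d^6g^2$ comparisons. ■

In what follows, $p\ge(n+m)^{c}$ for a sufficiently large absolute constant c, and $g=\lfloor p^{1/4}\rfloor$. Lemma 8 then takes $O(1+\log|\mathcal H|/\log p)$ rounds of at most p comparisons.

To break ties, we number the arcs and imagine that $\varepsilon^a$ is added to the cost of arc a, for a sufficiently small ε > 0. A nonzero {0, ±1}-form in the perturbed costs is never zero. Its sign is the unperturbed sign if that is nonzero, and otherwise it is the sign of its first nonzero coefficient. The perturbation thus needs no extra comparisons.

### 7.2. The Two Problems

**Theorem 4.** *Let m ≥ 2n and $p\ge(n+m)^c$. If the choice of comparisons is not charged, an optimum flow in a capacitated network can be found in O(1 + n log(m/n)/log p) rounds of p comparisons.*

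**Proof.** There are at most $(em/n)^n$ sets of at most n arcs. This bounds both the number of cycles and the number of spanning trees of the underlying undirected graph. Use Lemma 8 to learn the sign of the cost of every cycle.

Consider a spanning tree T. The perturbed reduced cost of an arc outside T is the perturbed cost of its fundamental cycle, so its sign is known and nonzero. Condition C1 then prescribes whether the arc is empty or saturated. Discard T if an arc of infinite capacity would have to be saturated.

Otherwise, the flows on the arcs of T are determined. Each such flow $x_{ij}$, and each finite $u_{ij}-x_{ij}$, is a known {0, ±1}-form in the supplies and finite capacities. Use Lemma 8 again to learn the signs of these forms for all T. There are at most $2n(em/n)^n$ of them.

Some tree gives a feasible flow, because the perturbed problem has an optimum spanning tree solution. Any such flow satisfies C1 for the original costs, and it can be computed by additions and subtractions. ■

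On dense networks with polynomial p, Theorem 4 gives O(n) rounds. Without capacities we can save a factor log n by splitting matchings in half. Hrubeš and Yehudayoff [2021] used such a splitting to bound the shadows of the assignment polytope.

**Theorem 5.** *Let $p\ge(n+m)^c$. If the choice of comparisons is not charged, an optimum flow in an uncapacitated network can be found in O(log n + n/log p) rounds of p comparisons.*

**Proof.** As in Orlin [1989], we may make the network strongly connected by adding one node with expensive arcs. In O(log n) rounds, find the signs of the supplies and all shortest paths. It remains to solve the transportation problem from the supply nodes to the demand nodes, with the distances as costs, and to route its solution along the shortest paths. If all supplies are zero, the zero flow is optimum.

Perturb the transportation costs as above. For a set X of supply nodes and a set Y of demand nodes of the same size, let M(X, Y) be the unique cheapest perfect matching between them. We determine all these matchings in stages. Those of size 1 are known, and stage j handles $2^{j-1}<|X|\le2^j$. Since |X| ≤ n/2, only stages with $2^j<n$ occur.

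Fix a subset X' of X with ⌈|X|/2⌉ nodes. Then M(X, Y) is the cheapest of the matchings

$$M(X',Y')\cup M(X\setminus X',\,Y\setminus Y'),\qquad Y'\subseteq Y,\ |Y'|=|X'|.$$

Their parts are known from earlier stages. The difference in cost between two candidates is a {0, ±1}-form in the distances, specified by four sets of at most $2^j$ nodes. Stage j therefore needs the signs of at most $(en/2^j)^{4\cdot2^j}$ forms. Since

$$\sum_{2^j<n}2^j\log(en/2^j)=O(n),$$

Lemma 8 completes all stages in O(log n + n/log p) rounds.

Next learn the signs of all $2^n$ subset sums of the supplies, in O(1 + n/log p) rounds. These signs determine which spanning trees of the transportation network carry a nonnegative flow. Among these trees, choose one in which every matching equals M(X, Y) for its own end sets X and Y.

Such a tree exists. In an optimum spanning tree solution of the perturbed problem, all reduced costs are nonnegative and those in the tree are zero. Every matching in that tree is therefore cheapest for its end sets.

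Conversely, the flow of any such tree is optimum. A simple cycle of its residual network alternates between forward arcs and reversed tree arcs. These form two matchings with the same end sets, and the one in the tree costs no more than the other. Hence there is no negative cycle. ■

For a sufficiently large polynomial p and numbers of polynomial length, the number of rounds needed is therefore Θ(n/log n) without capacities, and Θ(n log(m/n)/log m) with capacities and multiple arcs.

## 8. Future Directions

**The Conjectured Parallel Bound.** In the model of Section 2, Theorems 1 and 2 show that Orlin's conjectured time could be improved by at most logarithmic factors. Theorem 4 shows that O(n) rounds suffice, so no argument that counts only rounds can refute the conjecture. It does not prove the conjecture, because we do not know how to choose the comparisons efficiently.

**Networks without Multiple Arcs.** For dense capacitated networks without multiple arcs, our results place the number of rounds between Ω(n/log n) and O(n). A family of such networks with $n^{\Omega(n)}$ alternations and data of polynomial length would close the gap, by Lemma 3.

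**Other Models.** Section 4.3 shows that long numbers can remove rounds, but its squarings must be done one after another. We do not know whether parallel time must be nearly linear when length is unrestricted and the number of processors is polynomial. Our results also give no superlinear bound on sequential running time.
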